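\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\fhat}{\hat f}
\newcommand{\ghat}{\hat g}
\newcommand{\ehin}{\mathcal{E}_{\mathtt{hin}}}
\newcommand{\rhoout}{\rho_{\mathtt{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{drule}{Rule}[section]

\title{When Can a Data-Driven Choice Beat Always Retraining?\\
Exact Thresholds in Hold-Out based Hyperparameter Selection}
\author{Claude}
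\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After hold-out validation, one can deploy the validated model or retrain it on all the data. We ask two questions about this step: (1)~Can a data-driven choice between the two models beat always retraining for \emph{every} data distribution in a statistical model? (2)~Does hyperparameter selection change the answer? We find exact thresholds for least squares with Gaussian data. (1)~In linear regression with $d$ features, $\mu$ held-out samples, at least $d+2$ training samples and at least $\max\{3d,5\}$ samples in total, such a choice exists if and only if $d\ge\mu+3$. Our rule is a one-line test that needs neither the noise level nor the feature covariance. If retraining may be stopped part of the way, the threshold drops to $d\ge3$. (2)~In the Gaussian mean model, no such choice exists, in any dimension, if one candidate class contains all the others. With $L$ disjoint groups of $k$ features as candidates, one exists if and only if $(L-1)(k-1)\ge3$. We also give a selection problem in which no rule is always at least as good as both retraining and not retraining.
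\end{abstract}

\section{Introduction}

Hold-out validation splits $n$ samples into $m$ for training and $\mu=n-m$ for validation. Each hyperparameter (HP) is trained on the first part, and the HP with the smallest validation error is selected. This leaves two candidates for deployment: the model $\ghat$ that was validated, and the model $\fhat$ obtained by retraining the selected HP on all $n$ samples.

\citet{ram2023toward} turned the choice between them into a theoretical question. They named the difference in true risk the \emph{hold-in risk} and bounded the excess risk of each model. From the two bounds they derived a heuristic, which retrains only if doing so lowers the full-sample empirical risk by more than a fixed threshold. Its aim is to do no worse than either fixed policy, and they support it with simulations.

A comparison of upper bounds cannot tell us whether that aim is attainable, by this heuristic or by any other. That is a question of admissibility, and an unusual one. The decision maker cannot build a new estimator, as in the constructions of \citet{stein1956} and \citet{james1961}. It can only output one bit, which says whether to throw away the validation data.

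\paragraph{Our contributions.}
We begin with a single model class and answer the following questions.
\begin{tcolorbox}
\textsf{[Q1a]}~\emph{Can a choice between $\ghat$ and $\fhat$ have lower expected risk than $\fhat$ for every data distribution in the model?}
\tcblower
\textsf{[Q1b]}~\emph{What if we may also choose the optimization tolerance of the retraining?}
\end{tcolorbox}
In Gaussian linear regression, under mild conditions on the sample size, the answer to \textsf{Q1a} is yes exactly when the number of features exceeds the number of held-out samples by at least three (Theorem~\ref{thm:binary}). For example, with four features, discarding the last observation at suitable times improves on least squares at every parameter value. With three features it cannot. For \textsf{Q1b}, three features suffice whatever the value of $\mu$ (Theorem~\ref{thm:tol}). We then allow several classes, or several problems.
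\begin{tcolorbox}
\textsf{[Q2a]}~\emph{Can HP selection create room for improvement where no single class has any?}
\tcblower
\textsf{[Q2b]}~\emph{Can it help to make the decisions for unrelated problems jointly?}
\end{tcolorbox}
Both answers are yes, and Theorems~\ref{thm:select} and~\ref{thm:tasks} give the exact dimension conditions in the Gaussian mean model.

\paragraph{Practical motivations.}
An automated system applies one retraining policy to every dataset it receives. A new policy that is better at every parameter value can replace the default without any judgment about which datasets are typical. Where no such policy exists, each departure from the default rests on such a judgment. Our results separate these two situations.

\paragraph{Empirical motivation.}
In the LightGBM experiments of \citet{ram2023toward}, retraining made the test performance worse in 89 of 400 problems. A rule that recognized those cases would be useful. However, they were identified afterwards with test data, and their frequency does not show that they can be recognized in advance.

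\paragraph{Outline.}
\S\ref{sec:setup} defines the rules and decomposes their risk. \S\ref{sec:results} states the thresholds and the rules that attain them. Earlier work is discussed in \S\ref{sec:related}, and \S\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\section{Decomposing the risk of a retraining rule}\label{sec:setup}

Let $E(f)$ be the true risk of $f$ and $E_n(f)$ its empirical risk on all $n=m+\mu$ samples, where $m,\mu\ge1$. For each of $L$ classes $\F_\lambda$, let $\ghat_\lambda$ and $\fhat_\lambda$ be the empirical risk minimizers on the first $m$ samples and on all $n$ samples. Let $\hat\lambda$ minimize the validation error of $\ghat_\lambda$, with ties going to the smallest index, and put $\ghat=\ghat_{\hat\lambda}$, $\fhat=\fhat_{\hat\lambda}$. Following \citet{ram2023toward}, the \emph{hold-in risk} and the \emph{empirical risk improvement} are
\[
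\ehin=E(\ghat)-E(\fhat),\qquad \I=E_n(\ghat)-E_n(\fhat).
\]

A \emph{retraining rule} is a measurable function $t\in\{0,1\}$ of the data and, possibly, of independent randomness. It deploys
\[
f_t=\fhat+t(\ghat-\fhat).
\]
Thus $t\equiv0$ always retrains and $t\equiv1$ never does. A \emph{tolerance rule} may take any value $t\in[0,1]$. For least squares over a linear class, $f_t$ is then a damped Newton step from $\ghat$, and it minimizes $E_n$ up to the tolerance $\rhoout=t^2\I$. We measure a rule under a data distribution $P$ by
\[
D_P(t)=\E_P\big[E(f_t)-E(\fhat)\big].
\]
The rule is \emph{safe} if $D_P(t)\le0$ for every $P$ in the model. It \emph{beats always retraining} if $D_P(t)<0$ for every such $P$. We call it \emph{trivial} if $f_t=\fhat$ almost surely. We use two models, and $|\cdot|$ is the Euclidean norm.

\paragraph{Regression model.}
The samples are i.i.d.\ with $x\sim N(0,\Sigma)$ in $\Real^d$ and $y\mid x\sim N(\ip{\theta}{x},\sigma^2)$. The parameters $\theta\in\Real^d$, $\Sigma\succ0$ and $\sigma>0$ are unknown. The loss is the squared error, and the only class is that of all linear predictors, so $E(f)=\sigma^2+(f-\theta)^\top\Sigma(f-\theta)$. We assume $m\ge d+2$, so that $\ghat$ has finite expected risk.

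\paragraph{Mean model.}
The samples are i.i.d.\ $z\sim N(\theta,\sigma^2I_d)$, with $\theta\in\Real^d$ unknown and $\sigma$ known. The loss is $|z-f|^2$. The classes $\F_\lambda$ are linear subspaces that together span $\Real^d$. This is the usual idealization of feature selection with orthonormal features.

\begin{table}[t]
\caption{Table of symbols}
\centering
\begin{tabular}{cl}
\toprule
Symbol & Description\\
\midrule
$m,\ \mu,\ n$ & Training, held-out and total sample sizes\\
$d,\ L$ & Number of features, number of classes\\
$\ghat,\ \fhat$ & Validated model, retrained model\\
$\ehin,\ \I$ & Hold-in risk, empirical risk improvement\\
$t,\ f_t$ & A rule and the model it deploys\\
$D_P(t)$ & Expected risk of $f_t$ minus that of $\fhat$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Added noise and alignment}

In the regression model, expanding the square gives
\begin{equation}\label{eq:decomp}
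D_P(t)=\underbrace{\E_P\big[t^2(\ghat-\fhat)^\top\Sigma(\ghat-\fhat)\big]}_{\text{added noise}}
+\underbrace{2\,\E_P\big[t\,(\ghat-\fhat)^\top\Sigma(\fhat-\theta)\big]}_{\text{alignment}}.
\end{equation}
A rule can gain only through the second term. The most natural statistics do not affect it.

\begin{proposition}\label{prop:resid}
In the regression model, suppose that $t$ uses the data only through the features and the residuals of $\fhat$. Then the alignment term is zero. In particular,
\begin{equation}\label{eq:hin}
\E_P\,\ehin=\frac{\sigma^2d\mu}{(m-d-1)(n-d-1)},
\end{equation}
and for every constant $c>0$ the rule ``retrain if and only if $\I>c$'' has $D_P(t)>0$ for all $P$.
\end{proposition}

The last rule has the form of Heuristic~3.1 of \citet{ram2023toward}, although theirs was designed for bounded losses and inexact optimization. Equation~\eqref{eq:hin} also shows that, in this model, a rule that beats always retraining beats never retraining as well.

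The following informal calculation explains the thresholds below. The model $\ghat$ is closer than $\fhat$ to a target $\fhat+h$ exactly when $\ghat-\fhat$ lies in the ball with center $h$ and radius $|h|$. If $\ghat-\fhat$ has $j$ degrees of freedom, this has probability of order $|h|^j$. Keeping $\ghat$ on that event moves the estimate by an average amount $v$ of order $|h|^{j+1}$, and adds noise of order $|h|^{j+2}$. By Gaussian integration by parts, we should therefore look for a vector field with
\[
2\dv v+C|v|^{(j+2)/(j+1)}\le0 .
\]
Nonzero solutions exist in dimensions above $j+2$. In regression, $j=\min\{\mu,d\}$, which suggests the condition $d>\mu+2$.

\section{Bounding the risk of a retraining rule}\label{sec:results}

Our first result answers \textsf{Q1a}.

\begin{theorem}\label{thm:binary}
Consider the regression model.
\begin{itemize}
\item[(a)] If $d\ge\mu+3$, the retraining rule in Rule~\ref{rule:binary} below beats always retraining.
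\item[(b)] If $d\le\mu+2$ and $n\ge\max\{3d,5\}$, every safe retraining rule is trivial. This holds even if $\Sigma$ and $\sigma$ are known.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:pos} and~\ref{app:neg}. Part (b) covers all measurable rules, so any rule that gains at one value of $\theta$ loses at another. The obstacle is that a retraining rule must accept all of $\ghat-\fhat$ or none of it. A tolerance rule does not face this obstacle, which answers \textsf{Q1b}.

\begin{theorem}\label{thm:tol}
Consider the regression model.
\begin{itemize}
\item[(a)] If $d\ge3$, the tolerance rule in Rule~\ref{rule:tol} below beats always retraining, for every $\mu\ge1$.
\item[(b)] If $d\le2$ and $n\ge\max\{3d,5\}$, every safe tolerance rule is trivial.
\end{itemize}
\end{theorem}

This is proved together with Theorem~\ref{thm:binary}. The critical dimension is Stein's, and part (b) is classical in substance. The point of part (a) is that an improvement can be found on the segment from $\ghat$ to $\fhat$. A data-dependent $\rhoout$ can thus be statistically better than $\rhoout=0$, even when computation is free.

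We now turn to HP selection and \textsf{Q2a}.

\begin{theorem}\label{thm:select}
Consider the mean model.
\begin{itemize}
\item[(a)] If one class contains all the others, every safe retraining rule is trivial, in every dimension.
\item[(b)] Suppose the $L$ classes are mutually orthogonal and have dimension $k\ge1$. If
\[
(L-1)(k-1)\ge3,
\]
some retraining rule beats always retraining. Otherwise every safe retraining rule is trivial.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:meanneg} and~\ref{app:meanpos}. Part (a) includes a single class, nested classes, and selection among all subsets of the features. So retraining cannot be beaten for one fixed group of four features, but it can be beaten when validation chooses between two such groups. The rule we construct acts only when the groups are nearly tied. The set of ties has dimension $L(k-1)+1$, and the condition in (b) says that this exceeds $k+2$.

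After selection, never retraining can be the better fixed policy at some $\theta$. Together with part (a), this shows that matching both fixed policies is impossible in general.

\begin{corollary}\label{cor:both}
In the mean model with $d=1$, classes $\{0\}$ and $\Real$, and $\mu\le m$, no retraining rule is at every $\theta$ at least as good, in expected risk, as both always retraining and never retraining.
\end{corollary}

For \textsf{Q2b}, take $J$ independent instances of the mean model with common $m,\mu,\sigma$ and unrelated means. Instance $i$ has the single class $\Real^{k_i}$, where $k_i\ge1$. A \emph{joint rule} sees all the data and makes a separate binary decision for each instance. Its risk is the sum of the $J$ risks.

\begin{theorem}\label{thm:tasks}
If $\sum_{i=1}^J k_i/(k_i+2)>1$, some joint rule beats always retraining. Otherwise every safe joint rule is trivial.
\end{theorem}

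The exceptional cases are $J=1$; $J=2$ with $k_1k_2\le4$; and $J=3$ with $k_1=k_2=k_3=1$. Table~\ref{tab:thr} collects the thresholds.

\begin{table}[t]
\caption{When always retraining can be beaten. The regression rows assume $n\ge\max\{3d,5\}$.}\label{tab:thr}
\centering
\begin{tabular}{lll}
\toprule
Problem & Decision & Possible if and only if\\
\midrule
Regression & retrain or not & $d\ge\mu+3$\\
Regression & choose $\rhoout$ & $d\ge3$\\
Mean, with a largest class & retrain or not & never\\
Mean, $L$ disjoint groups of size $k$ & retrain or not & $(L-1)(k-1)\ge3$\\
$J$ unrelated means & retrain each or not & $\sum_i k_i/(k_i+2)>1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Data-driven rules}

Both regression rules compare $\I$ with the statistic
\[
\mathcal S=E_n(\fhat)\left(1-\frac{\sum_{i=1}^n\ghat(x_i)\fhat(x_i)}{\sum_{i=1}^n\fhat(x_i)^2}\right).
\]
It is positive when the predictions of $\ghat$, regressed on those of $\fhat$, have slope below one.

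\begin{drule}\label{rule:binary}
Keep $\ghat$ if $\ \I<\dfrac{d-\mu-2}{n}\,\mathcal S$. Otherwise deploy $\fhat$.
\end{drule}

\begin{drule}\label{rule:tol}
Deploy $f_t$ with $\ t=\min\Big\{1,\ \dfrac{d-2}{2n}\cdot\dfrac{\max\{\mathcal S,0\}}{\I}\Big\}$.
\end{drule}

Rule~\ref{rule:binary} retains the idea of \citet{ram2023toward} of thresholding $\I$, but its threshold depends on the direction in which retraining moves the model. Each rule picks the available model that is closest, in empirical norm, to a James--Stein shrinkage of $\fhat$.

\subsection{Size of the gain}

With few held-out samples, Rule~\ref{rule:binary} can gain much more than retraining itself does. The benchmark is a clairvoyant that always deploys the better of the two models. Its gain over always retraining is $\E_P\max\{-\ehin,0\}$.

\begin{proposition}\label{prop:size}
In the regression model, fix $\mu$ and $d\ge\mu+3$, and let $\theta=0$. As $n\to\infty$, Rule~\ref{rule:binary} satisfies
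\[
-D_P(t)\ \sim\ \E_P\max\{-\ehin,0\}\ \sim\ \sigma^2\sqrt{2/\pi}\;\E\chi_d\;\E\chi_\mu\;n^{-3/2},
\]
where $\chi_k$ is the norm of a standard Gaussian vector in $\Real^k$.
\end{proposition}

So the rule matches the clairvoyant to first order at $\theta=0$, and it loses nowhere. By \eqref{eq:hin}, always retraining gains only order $n^{-2}$ over never retraining.

\section{Related work}\label{sec:related}

The decision between $\ghat$ and $\fhat$, and the quantities $\ehin$, $\I$ and $\rhoout$, come from \citet{ram2023toward}. Oracle inequalities for cross-validation are surveyed by \citet{arlot2010}, and \citet{lecue2012} also treat the retrained estimator. These results compare risks up to remainder terms, so they do not determine the sign of $D_P$. \citet{faraway2016} uses simulations to study whether all the data should be used for estimation after a model is chosen on a part of it. To our knowledge, the admissibility of retraining among rules that may decline to retrain has not been studied.

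\citet{stein1956} and \citet{james1961} showed that the Gaussian sample mean is inadmissible in three or more dimensions. \citet{stein1960} and \citet{baranchik1973} treated regression with Gaussian features. Their estimators are not available to a retraining rule, and Theorems~\ref{thm:binary}(b) and~\ref{thm:select}(a) show that this restriction matters. We use their shrinkage target, the integration by parts of \citet{stein1981}, and a Wishart calculation in the spirit of the regression papers. \citet{basu2019} study how fixed constraints on the action affect the admissibility of empirical risk minimization. Our action set is random and has two points.

The negative results use the method of \citet{blyth1951}, in the form that \citet{brown1971} and \citet{brown1982} connected to the energy $\int|\nabla u|^2$. The new step is a small-ball estimate for $\ghat-\fhat$, which raises the exponent from $2$ to $j+2$. HP selection then confines each partial derivative to the region where its class can win. The resulting cutoff arguments are familiar from nonlinear potential theory \citep{heinonen1993,mitidieri2001}. The sum in Theorem~\ref{thm:tasks} is the one that governs anisotropic Sobolev inequalities \citep{troisi1969}.

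Finally, \citet{kolossov2023} show that training on a selected subsample can outperform training on the full sample for certain distributions. Here the subsample is fixed in advance, and the improvement must hold at every parameter value at a finite sample size.

\section{Conclusions}\label{sec:conc}

We determined when always retraining can be uniformly improved in two least squares models. The answer depends on the number of held-out samples (\textsf{Q1a}), on whether retraining can be partial (\textsf{Q1b}), on how the classes overlap (\textsf{Q2a}), and on how many decisions are made together (\textsf{Q2b}).

The results assume Gaussian data and exact training of $\ghat$. We do not settle Theorem~\ref{thm:binary}(b) for $n<\max\{3d,5\}$, or Theorem~\ref{thm:select} for general overlapping classes. The rules for the mean model are randomized existence results, and their gains may be very small. The negative results do not exclude gains on average over a known population of problems.

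\appendix
\section{Detailed Proofs}\label{app}

We use three standard tools.

\emph{Wishart facts} \citep{muirhead1982}. Let $X$ be an $n\times d$ standard Gaussian matrix with $n\ge d+2$, and let $S=X^\top X$. Then $Q=XS^{-1/2}$ is independent of $S$, and $QO$ has the law of $Q$ for every orthogonal $O$. Also $\E S^{-1}=I/(n-d-1)$ and $1/(S^{-1})_{ii}\sim\chi^2_{n-d+1}$. The Gram determinant of $s\le d$ independent standard Gaussian vectors in $\Real^d$ is a product of independent variables $\chi^2_d,\dots,\chi^2_{d-s+1}$. Finally,
\begin{equation}\label{eq:bartlett}
S=\begin{pmatrix}T&\sqrt T z^\top\\ \sqrt T z&W+zz^\top\end{pmatrix},
\end{equation}
where $T\sim\chi^2_n$, $z\sim N(0,I_{d-1})$ and $W\sim\mathrm{Wishart}_{d-1}(n-1,I)$ are independent.

\emph{Stein's identity} \citep{stein1981}. If $\zeta\sim N(0,I_d)$ and $v$ is a bounded, weakly differentiable vector field with $\E\|\nabla v(\eta+\zeta)\|<\infty$, then $\E[v(\eta+\zeta)\zeta^\top]=\E\nabla v(\eta+\zeta)$.

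\emph{Chebyshev's association inequality.} Two monotone functions of one real random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance otherwise.

Constants $C$ may change from line to line and may depend on the sample sizes and the classes.

\subsection{Canonical form and proof of Proposition~\ref{prop:resid}}\label{app:canon}

Replacing $x$ by $\Sigma^{-1/2}x$ and $y$ by $y/\sigma$ divides $D_P$ by $\sigma^2$ and leaves Rules~\ref{rule:binary} and~\ref{rule:tol} unchanged. So take $\Sigma=I$ and $\sigma=1$. Write the data as $y=X\theta+\varepsilon$, and set
\[
M=S^{-1},\quad \zeta=Q^\top\varepsilon,\quad e=(I-QQ^\top)\varepsilon,\quad
\eta=S^{1/2}\theta,\quad w=S^{1/2}\fhat=\eta+\zeta,\quad U=S^{1/2}(\ghat-\fhat).
\]
Here $e$ is the residual vector of $\fhat$. The three objects $S$, $\zeta$ and $(Q,e)$ are independent, and $\zeta\sim N(0,I_d)$. Given $Q$, the vector $e$ is standard Gaussian on a subspace of dimension $N=n-d$.

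Let the subscripts $1$ and $2$ on $Q$ and $e$ denote the training and the held-out rows. The normal equations and $Q^\top e=0$ give
\begin{equation}\label{eq:U}
U=(Q_1^\top Q_1)^{-1}Q_1^\top e_1=-(Q_1^\top Q_1)^{-1}Q_2^\top e_2 .
\end{equation}
Given $Q$, the vector $U$ is centered Gaussian and independent of $\zeta$, and $U+\zeta=S^{1/2}(\ghat-\theta)$ has covariance $(Q_1^\top Q_1)^{-1}$. Therefore
\begin{equation}\label{eq:cov}
\mathrm{Cov}(U\mid Q)=(I-Q_2^\top Q_2)^{-1}-I\ \succeq\ Q_2^\top Q_2 .
\end{equation}
In particular $U\ne0$ almost surely. In these coordinates $\I=|U|^2/n$, and \eqref{eq:decomp} reads
\begin{equation}\label{eq:D}
D_P(t)=\E[t^2U^\top MU]+2\,\E[t\,U^\top M\zeta].
\end{equation}

If $t$ uses the data only through $(X,e)$, the second term vanishes, because $\zeta$ is centered and independent of $(X,e)$. The expected excess risk of least squares on $k$ samples is $d/(k-d-1)$, which gives \eqref{eq:hin}. Comparing \eqref{eq:hin} with \eqref{eq:D} for $t\equiv1$ also gives $\E|U|^2=d\mu/(m-d-1)$. Finally, the event $0<\I\le c$ has positive probability, since $U$ is conditionally a nonzero centered Gaussian vector. So the first term of \eqref{eq:D} is positive for the threshold rule. \qed

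\subsection{Proofs of Theorems~\ref{thm:binary}(a) and~\ref{thm:tol}(a)}\label{app:pos}

We treat both rules at once. For $a,h\in\Real^d$, define
\begin{align*}
\tau(a,h)&=\mathbf 1\{|a|^2<2\ip ah\}, & j&=\mu &&\text{for Rule~\ref{rule:binary}},\\
\tau(a,h)&=\min\{1,\ip ah_+/|a|^2\}, & j&=0 &&\text{for Rule~\ref{rule:tol}},
\end{align*}
with $\tau(0,h)=0$. Put $\kappa=(d-j-2)/(2n)>0$ and $R=|e|$. Since $n\mathcal S=-R^2\ip Uw/|w|^2$, both rules can be written as
\[
t=\tau(U,h),\qquad h=-\kappa R^2w/|w|^2 .
\]
The function $\tau$ is unchanged by a common orthogonal map or positive scaling of its arguments. It vanishes unless $\ip ah>0$, and
\begin{equation}\label{eq:tau}
\tau(a,h)^2|a|^2\le2\,\tau(a,h)\ip ah .
\end{equation}

\paragraph{Step 1: the average displacement.}
Let $U^0=U/R$. It is independent of $R$, and $R^2\sim\chi^2_N$. Its law is orthogonally invariant, because replacing $Q$ by $QO$ fixes $e$ and maps $U$ to $O^\top U$. Let $\iota$ be the first basis vector, and define for $r>0$
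\[
V_0(r)=\E\big[\ip{U^0}{\iota}\,\tau(U^0,r\iota)\big].
\]
This function is bounded and nondecreasing. We claim that $V_0(r)/r^{j+1}$ is nonincreasing.

For Rule~\ref{rule:tol}, this holds because $\tau(a,r\iota)/r$ is nonincreasing. For Rule~\ref{rule:binary}, condition on $Q$. By \eqref{eq:U}, $U^0$ is the image of the uniform unit vector $e/R$ under a linear map of rank at most $\mu$. So $U^0=Az$, where $A$ depends on $Q$ and $z$ consists of $\mu$ orthonormal coordinates of $e/R$. The density of $z$ is
\[
\varphi(|z|)\propto(1-|z|^2)^{(N-\mu-2)/2}\,\mathbf 1\{|z|<1\}.
\]
It is nonincreasing in $|z|$, because $N-\mu=m-d\ge2$. Rescaling $z$ by $r$ gives
\[
V_0(r)=r^{\mu+1}\,\E\int_{\Real^\mu}\ip{Az}{\iota}\,\tau(Az,\iota)\,\varphi(r|z|)\,dz .
\]
The integrand is nonnegative and nonincreasing in $r$, which proves the claim.

As $r\to\infty$, $V_0(r)\to\E\ip{U^0}{\iota}_+>0$. By the claim, $V_0$ is then positive everywhere. Now put $V(s)=\E[R\,V_0(sR)]$. This function is also positive, bounded and nondecreasing, with $V(s)/s^{j+1}$ nonincreasing. Hence it is locally Lipschitz on $(0,\infty)$, and
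\begin{equation}\label{eq:V}
0\le sV'(s)\le(j+1)V(s)\ \text{ a.e.},\qquad \E[R^3V_0(sR)]\le(N+j+2)V(s).
\end{equation}
For the second inequality, reweight the law of $R$ by $R^{j+2}$, so that $R^2\sim\chi^2_{N+j+2}$. Then apply the association inequality to $R^2$ and $V_0(sR)/R^{j+1}$.

By orthogonal invariance,
\[
\E[tU\mid S,w]=v(w):=-V(\kappa/|w|)\,w/|w| .
\]
The field $v$ is bounded and locally Lipschitz away from the origin, with gradient $O(1/|w|)$. Since $d\ge3$, Stein's identity applies to it. With $s=\kappa/|w|$, \eqref{eq:V} gives
\begin{equation}\label{eq:div}
-\dv v(w)=\frac{(d-1)V(s)-sV'(s)}{|w|}\ \ge\ (d-j-2)\,\frac{V(s)}{|w|}.
\end{equation}

\paragraph{Step 2: averaging over the features.}
Rotate the coordinates so that $\theta=|\theta|\iota$. Let $T=S_{11}$, and let $\nu=S^{1/2}\iota/\sqrt T$, a unit vector. Then $\eta=|\theta|\sqrt T\,\nu$ and $\nu^\top M\nu=1/T$. Block inversion of \eqref{eq:bartlett} gives $\tr M=(1+z^\top W^{-1}z)/T+\tr W^{-1}$. Hence
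\begin{equation}\label{eq:trM}
\E[\tr M\mid T]=\frac1T+c\Big(1+\frac1T\Big),\qquad c:=\frac{d-1}{N-1},\qquad 1+c=\frac{n-2}{N-1}.
\end{equation}
Define
\[
H(T)=\E\big[V(\kappa/|w|)/|w|\ \big|\ S\big].
\]
Given $S$, the variable $|w|^2$ is noncentral chi-squared with noncentrality $|\theta|^2T$, so it is stochastically nondecreasing in $T$. Thus $H$ depends only on $T$, and it is positive, bounded and nonincreasing.

\paragraph{Step 3: the alignment term.}
The field $\bar v(\eta)=\E v(\eta+\zeta)$ is smooth, has bounded Jacobian, and commutes with orthogonal maps. For $\theta\neq0$ we can therefore write $\bar v(\eta)=-\psi(T)\eta$, and
\[
\nabla\bar v(\eta)=-\psi(T)I-2T\psi'(T)\,\nu\nu^\top,
\]
where $\psi$ and $T\psi'$ are bounded. For $\theta=0$ this formula for the Jacobian holds with a constant $\psi$. Using $\nabla\bar v(\eta)=\E[v(w)\zeta^\top\mid S]$ and \eqref{eq:trM},
\[
-\E[t\,U^\top M\zeta]=\E[\psi\tr M+2\psi']=\E\big[(1+c)\psi/T+c\psi+2\psi'\big].
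\]
Integration by parts against the $\chi^2_n$ density gives $\E\psi=\E[(n-2)\psi/T+2\psi']$. Also $c(n-2)=(d-1)(1+c)$. Substituting these and then applying \eqref{eq:div},
\begin{equation}\label{eq:align}
\begin{split}
-\E[t\,U^\top M\zeta]&=(1+c)\,\E\frac{d\psi+2T\psi'}{T}=(1+c)\,\E\frac{-\dv\bar v(\eta)}{T}\\
&\ge(1+c)(d-j-2)\,\E[H/T].
\end{split}
\end{equation}

\paragraph{Step 4: the added noise.}
By symmetry, $\Gamma:=\E[t^2UU^\top\mid S]=\alpha\,\nu\nu^\top+\beta(I-\nu\nu^\top)$, where $\alpha,\beta\ge0$ are functions of $T$. By \eqref{eq:trM} and $N-1\ge1$,
\[
\E[\tr(M\Gamma)\mid T]=\frac\alpha T+\frac{(d-1)\beta}{N-1}\Big(1+\frac1T\Big)\le\Big(\frac1T+\frac1{N-1}\Big)\tr\Gamma .
\]
By \eqref{eq:tau} and \eqref{eq:V}, with $s=\kappa/|w|$,
\[
\tr\Gamma\le2\,\E[t\ip Uh\mid S]=2\,\E[sR^3V_0(sR)\mid S]\le2\kappa(N+j+2)H(T).
\]
Since $\E[1/T]=1/(n-2)$, the association inequality gives $\E H\le(n-2)\E[H/T]$. Therefore
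\begin{equation}\label{eq:noise}
\E[t^2U^\top MU]\le2\kappa(N+j+2)(2+c)\,\E[H/T]\le4\kappa(N+j+2)(1+c)\,\E[H/T].
\end{equation}
Insert \eqref{eq:align} and \eqref{eq:noise} in \eqref{eq:D}, and use $N+j+2=n-(d-j-2)$. This yields
\[
D_P(t)\le-\frac{2(1+c)(d-j-2)^2}{n}\,\E[H/T]<0
\]
for every $\theta$, as required. \qed

\subsection{Proofs of Theorems~\ref{thm:binary}(b) and~\ref{thm:tol}(b)}\label{app:neg}

A \emph{cutoff} is a compactly supported Lipschitz function $u:\Real^d\to[0,1]$ that equals $1$ on the unit ball. We build cutoffs from
\[
\phi_B(r)=\Big(1-\frac{\log\max\{r,1\}}{\log B}\Big)_+,\qquad B>1 .
\]
For $p>1$ and $s\le p-1$,
\begin{equation}\label{eq:cut}
\int_0^\infty|\phi_B'(r)|^p\,r^s\,dr\le(\log B)^{1-p}\longrightarrow0\qquad(B\to\infty).
\end{equation}
The next lemma is our form of Blyth's method. Write $\gamma_K$ for the $N(0,K)$ density and $P_\lambda$ for the orthogonal projection on a subspace $\F_\lambda$.

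\begin{lemma}\label{lem:blyth}
Let $\xi$ have a law that does not depend on $\theta$, and let $w\mid\xi\sim N(\theta,K)$, where $K=K(\xi)\succ0$ and $\E\tr K<\infty$. Let $a=\sum_\lambda a_\lambda$, where $a_\lambda=a_\lambda(w,\xi)\in\F_\lambda$ and $|a|^2=\sum_\lambda|a_\lambda|^2$ is bounded by an integrable function of $\xi$. Suppose that
\[
\E_\theta\big[|a|^2+2\ip a{w-\theta}\big]\le0\quad\text{for all }\theta .
\]
For a cutoff $u$ and $q\ge2$, put $\bar\pi=u^q*\gamma_K$ and $h=K\nabla\log\bar\pi$. Then
\begin{equation}\label{eq:blyth}
\int_{|\theta|\le1}\E_\theta|a|^2\,d\theta\le4\sum_\lambda\E_\xi\int\bar\pi\,|P_\lambda h|^2\,\mathbf 1\{0<|a_\lambda|\le4|P_\lambda h|\}\,dw .
\end{equation}
Moreover, for $1<p\le q$,
\begin{equation}\label{eq:holder}
\bar\pi\,|P_\lambda\nabla\log\bar\pi|^p\le q^p\,\big(|P_\lambda\nabla u|^p*\gamma_K\big).
\end{equation}
\end{lemma}

\begin{proof}
Integrate the hypothesis against $u(\theta)^q$. Since $\int(\theta-w)\gamma_K(w-\theta)u(\theta)^q\,d\theta=K\nabla\bar\pi(w)$, Fubini's theorem gives
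\[
\E_\xi\int\bar\pi\,\big(|a|^2-2\ip ah\big)\,dw\le0 .
\]
The quantity $\frac12|a_\lambda|^2-2\ip{a_\lambda}{h}$ is always at least $-2|P_\lambda h|^2$. It is nonnegative if $a_\lambda=0$ or $|a_\lambda|>4|P_\lambda h|$. So $\E_\xi\int\bar\pi|a|^2dw=\int u^q\,\E_\theta|a|^2d\theta$ is at most the right side of \eqref{eq:blyth}, which proves \eqref{eq:blyth}.

Because $0\le u\le1$ and $p\le q$, we have $|P_\lambda\nabla(u^q)|\le q\,(u^q)^{1-1/p}|P_\lambda\nabla u|$. Convolving with $\gamma_K$ and applying H\"older's inequality proves \eqref{eq:holder}.
\end{proof}

Suppose the right side of \eqref{eq:blyth} can be made arbitrarily small. Then $a=0$ almost surely under some $\theta$. In each of our models the data distributions are mutually absolutely continuous, so $a=0$ almost surely under all of them. Each negative result below is proved in this way.

\medskip
Now fix $\Sigma$ and $\sigma$ in the regression model, and reduce to $\Sigma=I$, $\sigma=1$. Let $p=\max\{d,2\}$ and $s=p-2$, so that $s\le\mu$. We first show that
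\begin{equation}\label{eq:small}
\Prob(|\ghat-\fhat|\le r\mid S)\le C\,\|S\|^{s/2}r^s\qquad(r>0).
\end{equation}
This is trivial if $s=0$. Otherwise, let $X_*$ and $Q_*$ consist of $s$ held-out rows of $X$ and the same rows of $Q$. By \eqref{eq:cov}, given $Q$, the vector $U$ has the law of $Q_*^\top Z$ plus an independent vector, where $Z\sim N(0,I_s)$. The density of $Z$ is bounded, so
\[
\Prob(|U|\le r\mid Q)\le Cr^s\det(Q_*Q_*^\top)^{-1/2}.
\]
From $X_*X_*^\top=Q_*SQ_*^\top$ we get
\[
\|S\|^{-s/2}\det(Q_*Q_*^\top)^{-1/2}\le\det(X_*X_*^\top)^{-1/2}.
\]
The right side is integrable, since the determinant is a product of independent $\chi^2_3,\dots,\chi^2_d$ variables. As $S$ and $Q$ are independent, $\E\det(Q_*Q_*^\top)^{-1/2}<\infty$. Hence $\Prob(|U|\le r)\le Cr^s$. Then \eqref{eq:small} follows, because $U$ is independent of $S$ and $|U|\le\|S\|^{1/2}|\ghat-\fhat|$.

Let $t$ be a safe retraining rule. Apply Lemma~\ref{lem:blyth} with the single subspace $\Real^d$, with $\fhat$ in the role of $w$, and with $\xi$ consisting of $X$, $e$ and the randomness of the rule. Take $K=S^{-1}$, $a=t(\ghat-\fhat)$ and $q=p$. The functions $\bar\pi$ and $h$ depend on $\xi$ only through $S$. Also $a\ne0$ implies $a=\ghat-\fhat$, which is a function of $\xi$. By \eqref{eq:small} and \eqref{eq:holder}, the right side of \eqref{eq:blyth} is at most
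\[
C\,\E\Big[\|S\|^{s/2}\int\bar\pi|h|^p\Big]\le C\,\E\big[\|S\|^{s/2}\|S^{-1}\|^p\big]\int|\nabla u|^p .
\]
The variable $\|S\|$ has all moments, and $\|S^{-1}\|\le\tr S^{-1}$ has moments of every order below $(n-d+1)/2$. The assumption $n\ge\max\{3d,5\}$ says that $p<(n-d+1)/2$. So the expectation is finite by H\"older's inequality.

Take $u(\theta)=\phi_B(|\theta|)$. Since $d-1\le p-1$, \eqref{eq:cut} gives $\int|\nabla u|^p\to0$. This proves Theorem~\ref{thm:binary}(b). When $d\le2$ we have $s=0$, and the indicator in \eqref{eq:blyth} was simply bounded by $1$. The argument then applies to tolerance rules too, which proves Theorem~\ref{thm:tol}(b). \qed

\subsection{Negative parts of Theorems~\ref{thm:select} and~\ref{thm:tasks}}\label{app:meanneg}

Scale the mean model so that the full-sample mean is $w\sim N(\theta,I_d)$, and put $b=m/\mu$. The training mean is $w+\Delta$ and the held-out mean is $w-b\Delta$, where $\Delta\sim N(0,I_d/b)$ is independent of $w$. Write $k_\lambda=\dim\F_\lambda$, $w_\lambda=P_\lambda w$ and $\Delta_\lambda=P_\lambda\Delta$. Then $\fhat_\lambda=w_\lambda$, $\ghat_\lambda=w_\lambda+\Delta_\lambda$, and $\hat\lambda$ minimizes $|\ghat_\lambda-(w-b\Delta)|$. Equivalently, it maximizes
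\begin{equation}\label{eq:score}
s_\lambda=|w_\lambda|^2-2b\ip{w_\lambda}{\Delta_\lambda}-(1+2b)|\Delta_\lambda|^2 .
\end{equation}

For Theorem~\ref{thm:select}, let $A_\lambda$ be the event $\{\hat\lambda=\lambda\}$. For Theorem~\ref{thm:tasks}, view the instances as orthogonal subspaces $\F_\lambda$ of one space $\Real^d$, and let each $A_\lambda$ be the sure event. In both cases a rule is a family of binary variables $t_\lambda\le\mathbf 1_{A_\lambda}$, and
\begin{equation}\label{eq:Dmean}
D_\theta=\sum_\lambda\E_\theta\big[t_\lambda\big(|\Delta_\lambda|^2+2\ip{\Delta_\lambda}{w-\theta}\big)\big].
\end{equation}

For selection, let $G_\lambda(w)=\dist(w,\F_\lambda)-\min_l\dist(w,\F_l)$. For joint rules, let $G_\lambda=0$. The distance $|\ghat_\lambda-(w-b\Delta)|$ is within $(1+b)|\Delta|$ of $\dist(w,\F_\lambda)$. Hence $G_\lambda(w)\le2(1+b)|\Delta|$ on $A_\lambda$, and
\[
\Prob(A_\lambda,\ |\Delta_\lambda|\le r\mid w)\le e^{-G_\lambda(w)}\,\E\big[e^{2(1+b)|\Delta|}\mathbf 1\{|\Delta_\lambda|\le r\}\big]\le Ce^{-G_\lambda(w)}r^{k_\lambda}.
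\]
Given a safe rule, apply Lemma~\ref{lem:blyth} with $K=I$, $a_\lambda=t_\lambda\Delta_\lambda$ and $q=2+\max_\lambda k_\lambda$. Here $\xi$ consists of the deviations of the samples from $w$ and the randomness of the rule. Since $G_\lambda$ is $2$-Lipschitz, $e^{-G_\lambda}*\gamma_I\le Ce^{-G_\lambda}$. By \eqref{eq:holder}, the right side of \eqref{eq:blyth} is at most a constant times
\[
\mathcal J(u)=\sum_\lambda\int e^{-G_\lambda(\theta)}\,|P_\lambda\nabla u(\theta)|^{k_\lambda+2}\,d\theta .
\]
It remains to find cutoffs that make $\mathcal J(u)$ arbitrarily small.

\paragraph{A largest class.}
The largest class is $\Real^d$, so $G_\lambda=\dist(\cdot,\F_\lambda)$. Fix a cutoff $u_0$ and let $u=u_0(\cdot/B)$ with $B\ge1$. Then $|\nabla u|\le C/B$, and the integral of $e^{-G_\lambda}$ over the support of $u$ is at most $CB^{k_\lambda}$. So $\mathcal J(u)\le CB^{-2}\to0$.

\paragraph{Orthogonal classes with $(L-1)(k-1)\le2$.}
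The condition is equivalent to $L(k-1)\le k+1$. Put $r_\lambda=|P_\lambda\theta|$, with order statistics $r_{(1)}\le\dots\le r_{(L)}$. We have $\dist(\theta,\F_\lambda)^2=|\theta|^2-r_\lambda^2$ and $|\theta|\le\sqrt L\,r_{(L)}$. Therefore
\[
G_\lambda\ge\frac{r_{(L)}^2-r_\lambda^2}{2|\theta|}\ge\frac{r_{(L)}-r_\lambda}{2\sqrt L}.
\]
Take $u=\prod_{i=1}^L\phi_{B_i}(r_{(i)})$. By symmetry it suffices to integrate over $r_1<\dots<r_L$, with volume element proportional to $\prod_l r_l^{k-1}dr_l$. There,
\[
|P_i\nabla u|\le|\phi_{B_i}'(r_i)|\prod_{l<i}\mathbf 1\{r_l\le B_l\},
\]
which vanishes for $r_i<1$. For $r_i\ge1$, the exponential weight bounds the integral over $r_{i+1},\dots,r_L$ by $Cr_i^{(L-i)(k-1)}$. Hence
\[
\mathcal J(u)\le C\sum_{i=1}^L\Big(\prod_{l<i}B_l^k\Big)\int_0^\infty|\phi_{B_i}'(r)|^{k+2}\,r^{(L-i+1)(k-1)}\,dr .
\]
Each power of $r$ is at most $k+1$. By \eqref{eq:cut}, we can choose $B_1,B_2,\dots,B_L$ in this order to make each term as small as we wish.

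\paragraph{Joint rules.}
Put $p_\lambda=k_\lambda+2$, $\alpha=\sum_\lambda k_\lambda/p_\lambda$ and $\varrho(\theta)=\sum_\lambda|P_\lambda\theta|^{p_\lambda}$. Suppose $\alpha\le1$. The function $u=\phi_B(\varrho)$ is a cutoff, and $|P_\lambda\nabla u|^{p_\lambda}\le C|\phi_B'(\varrho)|^{p_\lambda}\varrho^{p_\lambda-1}$. By scaling, the set $\{\varrho\le r\}$ has volume proportional to $r^\alpha$. So \eqref{eq:cut} gives
\[
\mathcal J(u)\le C\sum_\lambda\int_0^\infty|\phi_B'(r)|^{p_\lambda}\,r^{p_\lambda+\alpha-2}\,dr\longrightarrow0 .
\]
This proves all three negative statements. \qed

\subsection{Positive parts of Theorems~\ref{thm:select} and~\ref{thm:tasks}}\label{app:meanpos}

We keep the notation of Appendix~\ref{app:meanneg}. The subspaces are now orthogonal.

\begin{lemma}\label{lem:field}
Let $v$ be a bounded Lipschitz vector field on $\Real^d$ that is not identically zero, and let $v_\lambda=P_\lambda v$. Suppose that, for some $c>0$,
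\begin{itemize}
\item[(i)] $-\dv v\ge c\sum_\lambda|v_\lambda|^{(k_\lambda+2)/(k_\lambda+1)}$ almost everywhere;
\item[(ii)] $\Prob(A_\lambda\mid w,\Delta_\lambda)\ge c$ whenever $v_\lambda(w)\ne0$ and $|\Delta_\lambda|\le2$.
\end{itemize}
Then some rule has $D_\theta<0$ for every $\theta$.
\end{lemma}

\begin{proof}
For $h\in\F_\lambda$, let $\mathcal B(h)=\{a\in\F_\lambda:|a|^2<2\ip ah\}$. This is the open ball with center $h$ and radius $|h|$. By symmetry, for $h\neq0$,
\[
\E\big[\Delta_\lambda\mathbf 1\{\Delta_\lambda\in\mathcal B(h)\}\big]=W_\lambda(|h|)\,h/|h|,
\]
where $W_\lambda$ is continuous and strictly increasing, with $W_\lambda(0)=0$. The density of $\Delta_\lambda$ is bounded below on the ball of radius $2$, so $W_\lambda(s)\ge s^{k_\lambda+1}/C$ for $s\le1$.

For small $\epsilon>0$, choose $h_\lambda(w)$ in the direction of $v_\lambda(w)$ so that $cW_\lambda(|h_\lambda|)=\epsilon|v_\lambda|$. Then $|h_\lambda|\le C(\epsilon|v_\lambda|)^{1/(k_\lambda+1)}\le1$. If $A_\lambda$ occurs and $\Delta_\lambda\in\mathcal B(h_\lambda)$, set $t_\lambda=1$ with probability $c/\Prob(A_\lambda\mid w,\Delta_\lambda)$, which is at most $1$ by (ii). In all other cases set $t_\lambda=0$. Then
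\[
\E[t_\lambda\Delta_\lambda\mid w]=\epsilon v_\lambda,\qquad
\E[t_\lambda|\Delta_\lambda|^2\mid w]\le2\epsilon\ip{v_\lambda}{h_\lambda}\le C(\epsilon|v_\lambda|)^{(k_\lambda+2)/(k_\lambda+1)}.
\]
Every exponent exceeds $1$. By (i), we can fix $\epsilon$ so small that these bounds sum to at most $-\epsilon\dv v$. Now \eqref{eq:Dmean} and Stein's identity give $D_\theta\le\epsilon\,\E_\theta\dv v(w)$. This is negative by (i), since $v\neq0$ on an open set.
\end{proof}

\paragraph{Joint rules.}
Suppose $\alpha>1$. Condition (ii) is automatic. Take $v_\lambda(w)=-w_\lambda/\big(p_\lambda(1+\varrho(w))\big)$, which is bounded and Lipschitz. Since $|w_\lambda|\le\varrho^{1/p_\lambda}$,
\[
-\dv v=\frac{\alpha}{1+\varrho}-\frac{\varrho}{(1+\varrho)^2}\ge\frac{\alpha-1}{1+\varrho},\qquad
|v_\lambda|^{p_\lambda/(p_\lambda-1)}\le\frac1{1+\varrho}.
\]
So (i) holds. This completes the proof of Theorem~\ref{thm:tasks}.

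\paragraph{Orthogonal classes with $(L-1)(k-1)\ge3$.}
The condition says that $\beta:=L(k-1)/(k+1)>1$. Put $r_\lambda=|w_\lambda|$ and
\[
\Pi=\prod_\lambda r_\lambda^{k-1},\qquad \omega=\big(1-(r_{(L)}-r_{(1)})\big)_+,\qquad F(r)=1-r^{1-\beta}.
\]
Define $v=0$ where $r_{(1)}\le1$, and elsewhere
\[
v_\lambda(w)=-\frac{\omega\,F(r_{(1)})}{\Pi}\cdot\frac{w_\lambda}{r_\lambda}.
\]
This field is bounded, Lipschitz and not identically zero. If all the $r_\lambda$ increase at unit speed, then $\omega$ stays constant and $r_{(1)}$ increases at unit speed. Using polar coordinates in each $\F_\lambda$, we obtain almost everywhere on $\{r_{(1)}>1\}$
\[
-\dv v=\frac1\Pi\sum_\lambda\frac{\partial}{\partial r_\lambda}\big(\omega F(r_{(1)})\big)
=\frac{(\beta-1)\,\omega\,r_{(1)}^{-\beta}}{\Pi}\ge(\beta-1)\,\omega\,\Pi^{-(k+2)/(k+1)}.
\]
The last step uses $\Pi\ge r_{(1)}^{L(k-1)}$. Since $|v_\lambda|\le\omega/\Pi$ and $\omega\le1$, condition (i) holds.

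For (ii), suppose $v(w)\ne0$ and $|\Delta_\lambda|\le2$. Then all the $r_l$ exceed $1$ and lie within $1$ of each other. By \eqref{eq:score},
\[
s_\lambda\ge r_\lambda^2-4br_\lambda-4(1+2b)\ge r_\lambda^2-(4+12b)r_\lambda .
\]
Consider the event that $\ip{w_l/r_l}{\Delta_l}\ge12+8/b$ for every $l\ne\lambda$. Given $(w,\Delta_\lambda)$, it has a positive probability that depends only on $b$ and $L$. We have $r_l^2\le r_\lambda^2+3r_\lambda$ and $2r_l\ge r_\lambda$. So on this event, for every $l\neq\lambda$,
\[
s_l\le r_\lambda^2+3r_\lambda-(8+12b)r_\lambda<s_\lambda ,
\]
and $A_\lambda$ occurs. This proves (ii) and completes the proof of Theorem~\ref{thm:select}. \qed

\subsection{Proof of Corollary~\ref{cor:both}}

A rule that is everywhere as good as always retraining is trivial, by Theorem~\ref{thm:select}(a). It therefore suffices to show that $\E\,\ehin<0$ at $\theta=0$.

Here $b\ge1$. Let $x=\Delta/w$ and $x_0=1/(1+2b)\le1/3$. By \eqref{eq:score}, the class $\Real$ has score $w^2(1+x)(1-x/x_0)$. Up to a null set, it is selected exactly when $-1<x<x_0$. In that case $\ehin=w^2(2x+x^2)$, and otherwise $\ehin=0$. Integrating out $w$ shows that $\E\,\ehin$ is a positive multiple of
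\[
\int_{-1}^{x_0}\frac{2x+x^2}{(1+bx^2)^2}\,dx .
\]
On $[-x_0,x_0]$ the odd part cancels, so this interval contributes at most $2x_0^3/3$. On $[-1,-x_0]$ we have $2x+x^2\le x<0$. On its subinterval $[-2x_0,-x_0]$ we also have $bx^2\le1/2$. So $[-1,-x_0]$ contributes at most $-\frac49\cdot\frac32x_0^2=-2x_0^2/3$. The total is negative. \qed

\subsection{Proof of Proposition~\ref{prop:size}}

We use the notation of Appendices~\ref{app:canon} and~\ref{app:pos}. At $\theta=0$ we have $w=\zeta$ and $\ehin=U^\top MU+2U^\top M\zeta$. As $n\to\infty$, $nM\to I$ and $2\kappa R^2\to d-\mu-2>0$ in probability.

Let $X_2$ be the $\mu\times d$ matrix of held-out features. By \eqref{eq:cov}, $n\,\mathrm{Cov}(U\mid Q)-X_2^\top X_2\to0$ in probability. So $(\sqrt n\,U,\zeta)$ converges in law to $(Y,\zeta)$, where $Y=X_2^\top Z$ and the variables $X_2$, $Z\sim N(0,I_\mu)$ and $\zeta$ are independent. Rule~\ref{rule:binary} keeps $\ghat$ exactly when
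\[
\sqrt n\,|U|^2<-2\kappa R^2\,\ip{\sqrt n\,U}{\zeta}/|\zeta|^2 .
\]
The left side tends to $0$ in probability, and $\ip Y\zeta\ne0$ almost surely. Hence $(n^{3/2}\ehin,\,t)$ converges in law to $\big(2\ip Y\zeta,\ \mathbf 1\{\ip Y\zeta<0\}\big)$.

The variables $n^{3/2}\ehin$ are uniformly integrable. Indeed, $\E[U^\top MU]=O(n^{-2})$ by \eqref{eq:hin}, and
\[
\E(U^\top M\zeta)^2=\E|U|^2\;\E\tr(M^2)/d=O(n^{-3}).
\]
Since $D_P(t)=\E[t\,\ehin]$, both $-n^{3/2}D_P(t)$ and $n^{3/2}\,\E\max\{-\ehin,0\}$ converge to $\E|\ip Y\zeta|$. Finally, $\ip Y\zeta$ has the law of a product of independent $\chi_\mu$, $\chi_d$ and $N(0,1)$ variables. So the limit is $\sqrt{2/\pi}\,\E\chi_d\,\E\chi_\mu$. \qed

\end{document}
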